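# A Short Proof of the Budget Allocation Rules for Subset Selection with Regression Metamodels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the rules of Gao, Shi, Gao and Xiao (2019) for selecting the top-$m$ designs with quadratic regression metamodels. We derive their main result, the sampling proportions and the location of the interior support design, from one Cauchy–Schwarz inequality and the fact that three interpolation coefficients sum to zero. No optimality conditions, duality theorem or extremal polynomial are needed. The rules for partitioned domains are also proved, with an explicit error bound. As in the original proofs, the key design is held fixed. The unrestricted claim that the rules optimize the probability of correct selection is false, and for a single metamodel we determine exactly when it holds.

*Key words:* Simulation optimization; ranking and selection; OCBA; subset selection; optimal design.

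## 1 Introduction

Stochastic simulation is often the only practical way to compare the designs of a complex system, and each replication can be costly. When mean performance varies smoothly with the design, a regression metamodel allows a few simulated designs to supply estimates for all the others. One must then decide where to simulate and how to divide the budget.

In this paper, we study this question for the selection of the best $m$ out of $t$ designs. The optimal computing budget allocation (OCBA) method of Chen et al. (2000) was adapted to subset selection by Chen et al. (2008). Glynn and Juneja (2004) based budget allocation on large deviations rates, and Zhang et al. (2021) treated the top-$m$ rate for independent estimates. Brantley et al. (2013) obtained allocation rules for selecting the best design under a quadratic metamodel. Brantley et al. (2014) and Xiao et al. (2015) extended them to partitioned domains.

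Gao et al. (2019) carried these rules over to the top-$m$ problem. Their main result is the OCBA-mr rule (their Theorems 1 and 2), which they extend to partitioned domains as OCBA-mrp (their Theorems 3–5). They obtain the proportions from Karush–Kuhn–Tucker conditions. They locate the interior support design by differentiating a sum of three absolute values and examining five cases.

A second route comes from the design of experiments. A difference of two values of a quadratic is a multiple of its slope at the midpoint, and optimal designs for a slope are classical (Murty and Studden, 1972; Dette et al., 2010). The standard proof takes a candidate design, constructs an extremal polynomial, and verifies the conditions of Elfving's (1952) theorem; see Dette et al. (2020) for a recent instance. We claim no novelty for the optimal design itself.

The first contribution of this paper is a proof that avoids the machinery of both routes. The three coefficients of a comparison sum to zero, so the sum of their absolute values is twice the largest one. After scaling, the quantity to be minimized over the interior location $y$ is therefore either $4u/(1-y^2)$ or $1+2u/(1-y)$, for a constant $u\ge0$. The optimum can be read off, and no candidate has to be known beforehand.

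The second contribution concerns the scope of the result. The rules are built on a key design, whose identity depends on the allocation. Gao et al. (2019) hold it fixed in their proofs but word their theorems as statements about the probability of correct selection. That wording is false in general (Section 4), so we do not prove it. We prove the fixed-key statements in full, and for OCBA-mr we prove the stronger conclusion in exactly the instances where it is true.

The remaining sections are arranged as follows. Section 2 treats a single metamodel and Section 3 treats partitioned domains. Section 4 gives examples and Section 5 concludes. The proofs are in the Appendix, and Theorems 1–5 are numbered as in Gao et al. (2019).

## 2 Subset Selection Strategy for a Single Metamodel

### 2.1 Problem formulation

Smaller means are preferred. We use the following notation:

- $x_1<\dots<x_t$: locations of the designs;
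- $f$: the mean performance, a polynomial of degree at most two (a *quadratic*);
- $\delta_{ij}$: the difference $f(x_i)-f(x_j)$;
- $S_o$, $S_n$: the top-$m$ set and its complement, where $1\le m<t$ and $\delta_{ij}<0$ on $S_o\times S_n$;
- $\bar m$: the design with the $m$-th smallest mean;
- $x_1,x_s,x_t$: locations of the support designs, with $x_s\in(x_1,x_t)$;
- $\ell_1,\ell_s,\ell_t$: the Lagrange basis quadratics for these three locations;
- $\rho_{ij,r}$: the coefficient $\ell_r(x_i)-\ell_r(x_j)$, for $r=1,s,t$.

Support design $r$ receives $n_r\ge1$ of the $n$ replications, and $n_r/n\to\alpha_r\ge0$ as $n\to\infty$. The noises are independent $N(0,\sigma^2)$ variables, and $\hat f$ is the least squares quadratic. The probability of false selection, $PFS$, is the probability that $\hat f(x_i)>\hat f(x_j)$ for some $(i,j)\in S_o\times S_n$.

### 2.2 Large deviations model

With the conventions $0/0=0$ and $z/0=\infty$ for $z>0$, define for $i\ne j$

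$$
V_{ij}=\sum_{r=1,s,t}\frac{\rho_{ij,r}^2}{\alpha_r},\qquad R_{ij}=\frac{\delta_{ij}^2}{2\sigma^2V_{ij}}, \tag{1}
$$

and let

$$
G=\min_{i\in S_o,\ j\in S_n}R_{ij},\qquad H=\min_{i\ne\bar m}R_{\bar m i}.
$$

**Lemma 1.** *If $\delta_{ij}\neq0$, the probability that $\hat f$ misorders designs $i$ and $j$ is $e^{-nR_{ij}+o(n)}$. Moreover, $PFS=e^{-nG+o(n)}$ and $H\le G$.*

Gao et al. (2019) maximize $H$, and they call a design $i^*$ attaining the minimum in $H$ the *key design*. Their Lemma 3 identifies $H$ with the rate of $PFS$. However, exchanging two members of $S_o$ is not a false selection, and $H<G$ can occur (Example 2).

### 2.3 Asymptotically optimal allocation

Fix a design $i^*\ne\bar m$. The next two theorems form the main result.

**Theorem 1.** *For every $x_s$, the rate $R_{\bar m i^*}$ is maximized by the proportions*

$$
\alpha_r^*=\frac{|\rho_{\bar m i^*,r}|}{|\rho_{\bar m i^*,1}|+|\rho_{\bar m i^*,s}|+|\rho_{\bar m i^*,t}|},\qquad r=1,s,t. \tag{2}
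$$

**Theorem 2.** *Let $u=(x_{\bar m}+x_{i^*})/2$. Under (2), the rate $R_{\bar m i^*}$ is maximized by the location*

$$
x_s=\begin{cases}
2u-x_1,&\frac{3x_1+x_t}{4}\le u<\frac{x_1+x_t}{2},\\[2pt]
2u-x_t,&\frac{x_1+x_t}{2}<u\le\frac{x_1+3x_t}{4},\\[2pt]
\frac{x_1+x_t}{2},&\text{otherwise.}
\end{cases} \tag{3}
$$

The proof also shows that the rate is monotone on each side of (3). Hence, if $x_s$ must be an existing design, a best choice is the closest interior design on one side or the other. Remark 1 in the Appendix shows that additional support designs cannot improve on (2)–(3).

**Corollary 1.** *Suppose that $i^*$ is a key design at the allocation (2). Then (2) maximizes $H$. If also $i^*\in S_n$, then (2) maximizes the rate $G$ of $PFS$. When $x_s$ is given by (3), both conclusions hold jointly over the proportions and $x_s$.*

The following result shows that a condition of this kind is unavoidable. The *midpoint* of a pair $(i,j)$ is $(x_i+x_j)/2$.

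**Proposition 1.** *Let $\mathcal P$ be the set of pairs defining $G$, or the set defining $H$, and assume $\delta_{ij}\ne0$ on $\mathcal P$. The allocation (2) maximizes $\min_{\mathcal P}R_{ij}$ if and only if, at that allocation, the minimum is attained by a pair with midpoint $u$. When $x_s$ is given by (3), the same criterion decides joint optimality.*

## 3 Subset Selection Strategy for Partitioned Domains

### 3.1 Problem formulation

The domain now has $l\ge2$ partitions, simulated independently. Each has its own quadratic and three support designs, two of them at its ends. We add the following notation:

- $\sigma_h^2$: the noise variance in partition $h$;
- $\theta_h$: the share of the budget given to partition $h$;
- $\alpha_{h,r}$: the proportions within partition $h$;
- $b$: the partition containing $\bar m$;
- $i_h^*$: the key design of partition $h$, held fixed, with $\delta_h=f(x_{i_h^*})-f(x_{\bar m})\ne0$;
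- $\eta_{i,r}$: the value $\ell_r(x_i)$, computed in the partition containing design $i$.

For design $i$ in partition $h$, put $U_i=\sum_r\eta_{i,r}^2/\alpha_{h,r}$.

### 3.2 Large deviations model

Variances from different partitions add. The proof of Lemma 1 therefore gives the rates of the key comparisons:

$$
R_h=\frac{\delta_h^2/2}{\sigma_b^2U_{\bar m}/\theta_b+\sigma_h^2U_{i_h^*}/\theta_h}\quad(h\ne b),\qquad
R_b=\frac{\theta_b\,\delta_b^2}{2\sigma_b^2V_{\bar m i_b^*}}.
$$

Let $\widetilde R_h$ be $R_h$ with the first term of its denominator removed, and let $K=\min_{1\le h\le l}R_h$. Gao et al. (2019) maximize $\widetilde R_h$ and $R_b$ within the partitions, and then maximize $K$ over $\theta$ as $l\to\infty$.

### 3.3 Asymptotically optimal allocation

**Theorem 3.** *Fix the support designs. For $h\ne b$, the proportions $\alpha_{h,r}\propto|\eta_{i_h^*,r}|$ maximize both $R_h$ and $\widetilde R_h$ over $\alpha_h$. The proportions $\alpha_{b,r}\propto|\rho_{\bar m i_b^*,r}|$ maximize $R_b$.*

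**Theorem 4.** *(a) For $h\ne b$, an optimal interior support design for $R_h$ and $\widetilde R_h$ is $i_h^*$ if that design is interior, and the center of the partition otherwise. Theorem 3 then gives the whole budget of the partition to $i_h^*$.*

*(b) The rate $R_b$ is maximized by applying (2) and (3) within partition $b$.*

Adopt these choices and set $a=\sigma_b^2U_{\bar m}$. The OCBA-mrp shares, which are defined only when $a<\infty$, are

$$
\theta_h^*=\frac{\gamma_h}{\sum_g\gamma_g},\qquad
\gamma_h=\frac{\sigma_h^2}{\delta_h^2}\quad(h\ne b),\qquad
\gamma_b=\Big(a\sum_{h\ne b}\frac{\gamma_h^2}{\sigma_h^2}\Big)^{1/2}. \tag{4}
$$

To measure their accuracy, define

$$
e_h=\frac{a}{\delta_h^2}\quad(h\ne b),\qquad e_b=\frac{\sigma_b^2V_{\bar m i_b^*}}{\delta_b^2},\qquad E=\max_{h\ne b}e_h,\qquad \varepsilon=\frac{E}{\gamma_b}.
$$

**Theorem 5.** *Suppose that $\varepsilon<1$ and $e_b\le\gamma_b+E$.*

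*(a) Every maximizer $\theta^\circ$ of $K$ over $\theta$ satisfies $1-\varepsilon\le\theta_h^\circ/\theta_h^*\le(1-\varepsilon)^{-1}$ for all $h$.*

*(b) The value of $K$ at $\theta^*$ is at least $(1+\varepsilon)^{-2}$ times its supremum over all shares, within-partition proportions and interior support designs.*

If $\sigma_h$, $|\delta_h|$, $a$ and $e_b$ stay between fixed positive bounds, then $\gamma_b$ has order $\sqrt l$. The hypotheses then hold for large $l$, with $\varepsilon=O(l^{-1/2})$.

More generally, the original proof takes two properties of $\theta^\circ$ for granted: $R_b>K$, and $R_h/\widetilde R_h\to1$. With the limit uniform in $h$, these imply our hypotheses and $\varepsilon\to0$ (Remark 2).

## 4 Numerical Examples

The following exact calculations mark the limits of the results. They concern static proportions, and we make no claim about sequential implementations. In Examples 1 and 2, $\sigma=1$.

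**Example 1 (no key design works).** Take designs at $-1,0,1$, with $f(x)=(3x^2+x)/2$ and $m=1$. The means are $1,0,2$. For either choice of $i^*$, rule (3) gives $x_s=0$, and (2) splits the budget equally between $0$ and $x_{i^*}$. The other endpoint has proportion zero, so $G=H=0$. Equal allocation gives $G=H=1/12$.

**Example 2 (the role of $i^*\in S_n$).** Take designs at $-1,-\frac12,0,\frac12,1$, with $f(x)=(x-1)^2$. For $x_s=0$, a pair with midpoint $v$ has rate

$$
\frac{2(v-1)^2}{(v-\frac12)^2/\alpha_1+4v^2/\alpha_s+(v+\frac12)^2/\alpha_t}.
$$

For the pair located at $\frac12$ and $1$, rules (2)–(3) give $x_s=0$ and $\alpha^*=(\frac1{12},\frac12,\frac5{12})$. The resulting rates are:

| $v$ | $-1/4$ | $0$ | $1/4$ | $1/2$ | $3/4$ |
|---|---|---|---|---|---|
| rate | $125/296$ | $5/9$ | $45/104$ | $5/44$ | $1/72$ |

This pair is thus the key comparison for both $m=1$ and $m=2$. For $m=1$ we have $i^*\in S_n$, and the rule maximizes $G$ by Corollary 1. For $m=2$ we have $i^*\in S_o$. The rule still maximizes $H$, with $H=1/72$ and $G=5/44$. However, the proportions $(\frac1{20},\frac{19}{40},\frac{19}{40})$ give $G=19/160>5/44$.

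**Example 3 (partitioned domains).** Theorem 4(a) gives positive proportion to only one design of a partition $h\ne b$. Any other design in that partition has $U_i=\infty$, and any pair within it has $V_{ij}=\infty$. Every design belongs to some pair in $S_o\times S_n$, so the rate of $PFS$ is zero. Equal proportions give a positive rate. Theorems 3–5 must therefore be read as statements about the key comparisons.

## 5 Conclusions

The OCBA-mr rule follows from the Cauchy–Schwarz inequality and the zero sum of the comparison coefficients. The zero sum also determines when the rule maximizes the rate of $PFS$. For partitioned domains, a one-variable minimization shows that the OCBA-mrp shares are asymptotically optimal for the key comparisons and bounds their error at each number of partitions.

## References

Barrier, A., Garivier, A., and Kocák, T. (2021). A non-asymptotic approach to best-arm identification for Gaussian bandits. arXiv:2105.12978.

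Brantley, M. W., Lee, L. H., Chen, C.-H., and Chen, A. (2013). Efficient simulation budget allocation with regression. *IIE Transactions*, 45.

Brantley, M. W., Lee, L. H., Chen, C.-H., and Xu, J. (2014). An efficient simulation budget allocation method incorporating regression for partitioned domains. *Automatica*, 50.

Chen, C.-H., He, D., Fu, M., and Lee, L. H. (2008). Efficient simulation budget allocation for selecting an optimal subset. *INFORMS Journal on Computing*, 20:579–595.

Chen, C.-H., Lin, J., Yücesan, E., and Chick, S. E. (2000). Simulation budget allocation for further enhancing the efficiency of ordinal optimization. *Discrete Event Dynamic Systems*, 10:251–270.

Dette, H., Melas, V. B., and Pepelyshev, A. (2010). Optimal designs for estimating the slope of a regression. *Statistics*, 44.

Dette, H., Melas, V. B., and Shpilev, P. (2020). A note on optimal designs for estimating the slope of a polynomial regression. arXiv:2009.08853.

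Elfving, G. (1952). Optimum allocation in linear regression theory. *Annals of Mathematical Statistics*, 23:255–262.

Gao, F., Shi, Z., Gao, S., and Xiao, H. (2019). Efficient simulation budget allocation for subset selection using regression metamodels. *Automatica*, 106. arXiv:1904.10639.

Garivier, A. and Kaufmann, E. (2016). Optimal best arm identification with fixed confidence. In *Conference on Learning Theory*.

Glynn, P. and Juneja, S. (2004). A large deviations perspective on ordinal optimization. In *Proceedings of the 2004 Winter Simulation Conference*, 577–586.

Murty, V. N. and Studden, W. J. (1972). Optimal designs for estimating the slope of a polynomial regression. *Journal of the American Statistical Association*, 67.

Pujowidianto, N. A., Hunter, S. R., Pasupathy, R., Lee, L. H., and Chen, C.-H. (2012). Closed-form sampling laws for stochastically constrained simulation optimization on large finite sets. In *Proceedings of the 2012 Winter Simulation Conference*.

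Xiao, H., Lee, L. H., and Chen, C.-H. (2015). Optimal budget allocation rule for simulation optimization using quadratic regression in partitioned domains. *IEEE Transactions on Systems, Man, and Cybernetics: Systems*, 45.

Zhang, G., Peng, Y., Zhang, J., and Zhou, E. (2021). Asymptotically optimal sampling policy for selecting top-m alternatives. arXiv:2111.15172.

## Appendix

### Proof of Lemma 1

With three support designs, least squares interpolates the sample means, so $\hat f=\sum_r\bar Y_r\ell_r$. Hence $\hat f(x_i)-\hat f(x_j)$ is normal with mean $\delta_{ij}$ and variance $\sigma^2\sum_r\rho_{ij,r}^2/n_r$. It has the wrong sign with probability $\Phi(-y_n)$, where $y_n^2/n\to2R_{ij}$. The first claim follows from $\log\Phi(-y)=-y^2/2+O(\log(2+y))$ for $y\ge0$.

The $PFS$ lies between the maximum and the sum of these probabilities over $S_o\times S_n$, so its rate is $G$. If $H>0$, no design ties with $\bar m$, and a false selection requires some design to be misordered with $\bar m$. The union bound then gives $G\ge H$. ∎

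### Proof of Theorem 1

For any nonzero vector $z$, the Cauchy–Schwarz inequality and $\sum_r\alpha_r=1$ give

$$
\sum_r\frac{z_r^2}{\alpha_r}\ \ge\ \Big(\sum_r|z_r|\Big)^2,\qquad\text{with equality when }\alpha_r\propto|z_r|. \tag{5}
$$

(If the left side is finite, indices with $\alpha_r=0$ have $z_r=0$ and can be dropped.) Take $z_r=\rho_{\bar m i^*,r}$ and use (1). ∎

### Proof of Theorem 2

By (5), we must minimize $\sum_r|\rho_{\bar m i^*,r}|$. This sum and rule (3) are unaffected by affine changes of coordinate, including reflection. We may therefore assume $x_1=-1$, $x_t=1$ and $u\ge0$. Write $y=x_s$.

Every quadratic $p$ satisfies $p(x_{\bar m})-p(x_{i^*})=(x_{\bar m}-x_{i^*})p'(u)$. Thus $\rho_{\bar m i^*,r}=(x_{\bar m}-x_{i^*})c_r$, where $c_r=\ell_r'(u)$. From $\ell_1=\frac{(x-1)(x-y)}{2(1+y)}$, $\ell_t=\frac{(x+1)(x-y)}{2(1-y)}$ and $\sum_r\ell_r=1$, we get

$$
c_1=\frac{u}{1+y}-\frac12,\qquad c_t=\frac{u}{1-y}+\frac12,\qquad c_s=-c_1-c_t=-\frac{2u}{1-y^2}.
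$$

These numbers sum to zero, and $c_t>0\ge c_s$. So $\sum_r|c_r|$ equals $-2c_s$ when $c_1\ge0$, and $2c_t$ when $c_1\le0$:

$$
\sum_r|c_r|=\begin{cases}\dfrac{4u}{1-y^2},&y\le2u-1,\\[8pt] 1+\dfrac{2u}{1-y},&y\ge2u-1.\end{cases} \tag{6}
$$

If $u=0$, this is constant and every $y$ is optimal. If $u>0$, the first expression decreases for $y<0$ and increases for $y>0$, while the second always increases. The minimum is therefore at $y=\min\{0,2u-1\}$, which is (3). ∎

**Remark 1 (arbitrary support).** The theorems do not need this remark, which is the classical extremal-polynomial bound (Elfving, 1952). Let $y_0=\min\{0,2u-1\}$ and $q(x)=2(x-y_0)^2/(1-y_0)^2-1$. Then $|q|\le1$ on $[-1,1]$. Also, $q'(u)$ equals the minimum of (6), namely $1/(1-u)$ for $u\le\frac12$ and $4u$ for $u\ge\frac12$.

Place $n$ replications at any points $z_k\in[-1,1]$. An unbiased linear estimate $\sum_kw_kY_k$ of $f'(u)$ satisfies $\sum_kw_kq(z_k)=q'(u)$. Hence $n\sum_kw_k^2\ge(\sum_k|w_k|)^2\ge q'(u)^2$, and (2)–(3) attain this variance bound asymptotically.

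### Proof of Corollary 1

For any competing allocation $\alpha$, Theorem 1 gives

$$
H(\alpha)\le R_{\bar m i^*}(\alpha)\le R_{\bar m i^*}(\alpha^*)=H(\alpha^*)\le G(\alpha^*).
$$

If $i^*\in S_n$, the first inequality also holds with $G(\alpha)$ on the left. Under (3), Theorem 2 allows the competitor to use any $x_s$. ∎

### Proof of Proposition 1

Put $c_r(v)=\ell_r'(v)$. A pair with midpoint $v$ has rate $f'(v)^2/(2\sigma^2W_v)$, where $W_v=\sum_rc_r(v)^2/\alpha_r$. Pairs with midpoint $u$ therefore have rate $R_{\bar m i^*}$, and sufficiency follows as in Corollary 1.

For necessity, suppose that every minimizing pair has midpoint $v\ne u$. Differentiating the interpolation identities for $1$, $x$ and $x^2$ gives

$$
\sum_rc_r(v)=0,\qquad \sum_rc_r(v)x_r=1,\qquad \sum_rc_r(v)x_r^2=2v.
$$

In particular, $c(v)$ is not a multiple of $c(u)$.

Suppose first that $\alpha_r^*=0$ for some $r$. Then $c_r(v)\neq0$, since the zero-sum vectors vanishing at $r$ form a line. The minimum rate is thus zero, and equal proportions do better.

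Otherwise, rename the support designs $0,1,2$ so that $c_1(u)$ and $c_2(u)$ have the same sign. The zero sum gives $\alpha_0^*=\alpha_1^*+\alpha_2^*=\frac12$. Multiply $\alpha_0^*$ by $1-\tau$ and the other two proportions by $1+\tau$. Then

$$
W_v=\frac{A}{1-\tau}+\frac{B}{1+\tau},\qquad
B=\frac{c_1(v)^2}{\alpha_1^*}+\frac{c_2(v)^2}{\alpha_2^*}>2\big(c_1(v)+c_2(v)\big)^2=A.
$$

The inequality is Cauchy–Schwarz, and it is strict because $c(v)$ is not a multiple of $c(u)$. For small $\tau>0$, every minimizing rate therefore increases. The other rates stay above the old minimum by continuity, so (2) is not optimal. ∎

### Proof of Theorems 3 and 4

For $h\ne b$, both $R_h$ and $\widetilde R_h$ are maximized by minimizing $U_{i_h^*}$. Inequality (5) gives the proportions in Theorem 3. Since $\sum_r\eta_{i,r}=1$, it also gives $U_i\ge1$ for every choice of support. Equality holds when design $i$ is a support design and receives the whole budget of its partition. This proves Theorem 4(a). The statements for $h=b$ are Theorems 1 and 2. ∎

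### Proof of Theorem 5

We use the standard device of reducing the max–min problem to one variable (cf. Garivier and Kaufmann, 2016; Barrier et al., 2021). Limits with many alternatives are studied by Pujowidianto et al. (2012) and Xiao et al. (2015). All sums below run over $h\neq b$. The definitions give

$$
\frac1{2R_h}=\frac{e_h}{\theta_b}+\frac{\gamma_h}{\theta_h}\quad(h\ne b),\qquad \frac1{2R_b}=\frac{e_b}{\theta_b},\qquad \gamma_b^2=\sum\gamma_he_h. \tag{7}
$$

(a) The function $K$ is homogeneous of degree one in $\theta$. Hence $w=\theta^\circ/(2K(\theta^\circ))$ minimizes $w_b+\sum w_h$ over positive vectors with $w_b\ge e_b$ and $e_h/w_b+\gamma_h/w_h\le1$. It follows that $w_b>E$ and

$$
w_h=\frac{\gamma_h}{1-e_h/w_b}=\gamma_h+\frac{\gamma_he_h}{w_b-e_h}.
$$

So $w_b$ minimizes $T(x)=x+\sum\gamma_he_h/(x-e_h)$ subject to $x>E$ and $x\ge e_b$. By (7), the derivative $T'(x)=1-\sum\gamma_he_h/(x-e_h)^2$ is negative for $E<x\le\gamma_b$ and positive for $x>\gamma_b+E$. Since $e_b\le\gamma_b+E$, we obtain $\gamma_b\le w_b\le\gamma_b+E$.

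Consequently $1\le w_h/\gamma_h\le(1-\varepsilon)^{-1}$ for every $h$, including $b$. Normalizing $w$ and $\gamma$ proves (a).

(b) Let $\Gamma=\sum\gamma_h$. For any allocation, $U_i\ge1$ gives $\theta_h\ge2\gamma_hK$ for $h\ne b$. Summing yields $K\le1/(2\Gamma)$.

At $\theta^*$, equation (7) and $e_b\le(1+\varepsilon)\gamma_b$ give $1/(2K)\le(1+\varepsilon)(\Gamma+\gamma_b)$. Finally, $\gamma_b^2\le E\Gamma$ means $\gamma_b\le\varepsilon\Gamma$. Hence $K\ge(1+\varepsilon)^{-2}/(2\Gamma)$ at $\theta^*$. ∎

**Remark 2 (the original assumptions).** The reduction to $T$ does not use the hypotheses of Theorem 5. If $R_b>K$ at $\theta^\circ$, then $w_b>e_b$, so $T'(w_b)=0$ and $e_b<w_b\le\gamma_b+E$. Moreover, $R_h/\widetilde R_h=1-e_h/w_b$ at $\theta^\circ$. If this tends to $1$ uniformly in $h$, then $\varepsilon/(1+\varepsilon)\le E/w_b\to0$.
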